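# The AUC Cost of Surrogate Stacking When the True Model Is a Base Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to build an ensemble with a high area under the ROC curve (AUC) is to weight predicted probabilities by minimizing a convex pairwise loss. We ask what this procedure returns in the most favorable case, where one base model is the true conditional probability. We prove that it is guaranteed to match the true model's AUC if and only if the classes are exactly balanced and the loss is quadratic on a specified interval. We then quantify the failure. Suppose the true model has AUC risk (one minus AUC) at most $r$, and the minority class has probability $p$. One distribution on five points, with one competing model, drives every nonincreasing convex loss to AUC risk of order at least $r^{2/3}\max(r,p)^{-1/3}$. When the cap on the weights does not bind, the true model receives weight exactly zero. With a large enough cap, the logistic loss attains this order for any number of competitors, so it is minimax optimal among these losses. At fixed $p$, the exponential loss has the sharp order $\sqrt{r/\ln(1/r)}$, and the square loss with imbalanced classes has the sharp order $\sqrt r$.

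## 1 Introduction

Stacking learns a weighted combination of base models from held-out predictions. When AUC is the target, the natural objective is discontinuous. The ELAM method, introduced in *Ensemble Learning for AUC Maximization via Surrogate Loss* (hereafter the ELAM paper), replaces it with a convex pairwise loss and searches over weights in a box $[0,C]^M$.

The ELAM paper shows that the learned weights are asymptotically optimal for the surrogate. It passes from the surrogate to AUC through its Assumption 8, which implies that every surrogate minimizer in the box also maximizes AUC there. It further asserts that the weights concentrate on correctly specified models, and it expects similar results from the logistic, exponential and square losses.

This leaves a basic question open. *If the true model is in the stack, how much AUC can be lost by stacking it with other models?* Under a strictly proper scoring rule nothing is lost, because the true probability minimizes the objective. A pairwise loss generally prefers a nonlinear transformation of that probability. A competitor may imitate this transformation well enough to displace the true model while ranking much worse.

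Our contributions are as follows:

- We determine exactly which losses, class proportions and weight caps guarantee recovery of the true model (Theorem 1).
- We construct a single problem that defeats all nonincreasing convex losses at once. For strictly convex losses, every base model can be taken to be calibrated (Theorem 2).
- We find the worst-case AUC risk of logistic ELAM up to absolute constants, jointly in the true model's risk, the class proportion and the cap (Theorem 3).
- We show that the logistic, exponential and square losses have three different worst-case orders (Theorem 4).

## 2 Preliminaries

### 2.1 Stacking and AUC Risk

Let $(\boldsymbol x,y)$ be random, with $y\in\{0,1\}$. Write $\eta(\boldsymbol x)=\Pr(y=1\mid\boldsymbol x)$, $p=\Pr(y=1)$ and $q=1-p$. By exchanging the labels and complementing all predictions, we may assume $0<p\le 1/2$.

Let $\boldsymbol x^+$ and $\boldsymbol x^-$ be independent draws from the positive and negative classes. For a score $f$, write $f^\pm=f(\boldsymbol x^\pm)$. Its AUC risk and surrogate risk are

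$$R(f)=\Pr(f^+<f^-)+\tfrac12\Pr(f^+=f^-),\qquad R_\phi(f)=\mathbb E\,\phi(f^+-f^-).$$

The score $\eta$ minimizes $R$. More precisely, if primes denote evaluation at an independent copy of $\boldsymbol x$, then

$$R(f)-R(\eta)=\frac1{pq}\,\mathbb E\Big[(\eta-\eta')_+\big(\mathbb I\{f<f'\}+\tfrac12\mathbb I\{f=f'\}\big)\Big].\tag{1}$$

This is the standard excess risk formula (see Clémençon et al., 2008), with ties counted as one half.

The base models $P_1,\dots,P_M$ are functions of $\boldsymbol x$ with values in $[0,1]$. A model $P$ is *calibrated* if $\mathbb E[y\mid P]=P$. The stack with weights $\boldsymbol w\in\mathcal W=[0,C]^M$ is $f_{\boldsymbol w}=\sum_m w_mP_m$.

### 2.2 Related Works

**Pairwise losses over all scores.** Gao & Zhou (2015) and Gao et al. (2013) proved AUC consistency for the three losses above when every measurable score is allowed. Uematsu & Lee (2017) and Menon & Williamson (2016) described the minimizing scores. For the logistic loss, the minimizer is the log-odds of $\eta$, up to a constant. These works are the closest to Theorem 1. They ask when the minimizer is increasing in $\eta$, whereas our problem requires it to be affine in $\eta$.

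**Convex losses over restricted classes.** Long & Servedio (2010) defeated convex classification losses with small finite distributions, and our lower bounds follow that tradition. Ben-David et al. (2012) compared convex losses by their worst-case classification guarantees. Mao et al. (2023) gave negative results for pairwise ranking surrogates over restricted classes. Here the class contains $\eta$ itself, and the aim is matching upper and lower bounds.

**Guarantees for ensembles.** Stacking under pointwise losses has a well-developed oracle theory (van der Laan et al., 2007), and LeDell et al. (2016) stacked by optimizing AUC directly. Theisen et al. (2023) and Mattei & Garreau (2025) studied when ensembles with fixed weights help or hurt. Guo et al. (2026) studied robust decisions from several calibrated forecasts. We know of no earlier sharp bounds on the AUC lost through the surrogate's choice of weights.

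## 3 The Population Stacking Problem

A *well-specified problem* consists of a distribution and finitely many base models with $P_1=\eta$. The other base models are arbitrary. We study the population ELAM weights

$$\boldsymbol w^*\in\arg\min_{\boldsymbol w\in\mathcal W}R_\phi(f_{\boldsymbol w}).$$

For $0<r\le1/2$, define the worst-case AUC risk

$$\Gamma_\phi(r,p,C)=\sup R(f_{\boldsymbol w^*}).$$

The supremum runs over all well-specified problems with $\Pr(y=1)=p$ and $R(\eta)\le r$, and over all their minimizers. In each such problem, the best weights in $\mathcal W$ have AUC risk at most $r$.

The population weights govern the large-sample behavior of ELAM. Suppose the cross-validation objective converges to $R_\phi$ uniformly on $\mathcal W$ in probability, as in Eq. A.14 of the ELAM paper. Then the fitted weight $\hat{\boldsymbol w}$ approaches the set of minimizers. Our upper bounds pass through the continuous function $R_\phi$, and our lower bounds count only strict inversions on finite spaces. The bounds on $R(f_{\boldsymbol w^*})$ therefore hold for $R(f_{\hat{\boldsymbol w}})$ up to $o_p(1)$.

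## 4 Theoretical Analysis

Throughout, $c>0$ denotes an absolute constant, and

$$\bar p=\max(r,p),\qquad T=r^{2/3}\,\bar p^{-1/3}.$$

Note that $r\le T\le1$. All proofs are in the appendix.

### 4.1 Recovery of the True Model

**Assumption 1.** *The loss $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable, and $\phi'(0)<0$.*

**Theorem 1.** *Under Assumption 1, the following are equivalent for given $\phi$, $p$ and $C$.*

*(a) Every well-specified problem with $M=2$ has some minimizer satisfying $R(f_{\boldsymbol w^*})=R(\eta)$.*

*(b) In every well-specified problem, every minimizer gives a stack that is almost surely a positive multiple of $\eta$ plus a constant.*

*(c) $p=1/2$, and there is $b\in(0,C]$ such that*

$$\phi'(z)=\phi'(0)\,(1-2z/b)\qquad\text{for all }|z|\le b.$$

**Remark:** The square loss $(1-z)^2$ satisfies (c) when $p=1/2$ and $C\ge2$. This reflects the familiar link between the pairwise square loss and class-balanced least squares. The substance of the theorem is that no other case exists. In particular, no loss works for imbalanced classes. Outside case (c), Assumption 8 of the ELAM paper can fail even when one of two base models is exactly right.

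### 4.2 A Lower Bound for All Monotone Losses

**Assumption 2.** *The loss $\phi$ is nonincreasing.*

**Theorem 2.** *For every $r$ and $p$, there are a distribution on five points with $R(\eta)\le r$ and a second base model $P_2$ such that the following hold for every $\phi$ satisfying Assumptions 1 and 2.*

*(i) For every $C>0$, every minimizer satisfies $R(f_{\boldsymbol w^*})\ge cT$.*

*(ii) Every minimizer has $w_1^*=0$ or $w_2^*=C$. For all sufficiently large $C$, every minimizer has $w_1^*=0$.*

*There is also a well-specified problem with $R(\eta)\le r$ in which all base models are calibrated and (i) holds for every strictly convex such $\phi$.*

**Remark:** The problem depends on neither the loss nor the cap, so tuning them does not help. The AUC risk of the stack exceeds the best available risk by a factor of at least $c(r\bar p)^{-1/3}$. The model $P_2$ orders some points incorrectly, so it is misspecified in the sense of the ELAM paper.

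### 4.3 Sharp Rates

**Theorem 3.** *Let $\phi(z)=\ln(1+e^{-z})$, and put $\Lambda=\max\{T,\sqrt{r/(pC)}\}$. If $C\ge\max\{1,\ln(1/r)\}$, then*

$$c\min\{1,\Lambda\}\le\Gamma_\phi(r,p,C)\le\min\{1,22\Lambda\}.$$

*The lower bound holds for every $C\ge1$.*

**Remark:** With a large cap, the order is $r^{2/3}p^{-1/3}$ when $r\le p$ and $r^{1/3}$ when $r\ge p$. By Theorem 2, no loss satisfying Assumptions 1 and 2 improves on this by more than an absolute factor. The cap matters most for rare outcomes. If $p\le r/C$, the worst-case risk is bounded away from zero however good the true model is.

**Theorem 4.** *Fix $p$ and let $r\to0$. Uniformly over $C\ge\ln(1/r)$, with constants depending only on $p$,*

$$\Gamma_\phi(r,p,C)\asymp\begin{cases}\sqrt{r/\ln(1/r)}&\text{if }\phi(z)=e^{-z},\\[2pt] \sqrt r&\text{if }\phi(z)=(1-z)^2\text{ and }p<1/2.\end{cases}$$

**Remark:** The square loss is exact for balanced classes, yet it is the worst of the three losses under any fixed imbalance. The upper bounds in Theorems 3 and 4 do not need the true model. Their proofs use only that some base model is calibrated and has AUC risk at most $r$.

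## 5 Conclusion

Including the true probability among the base models does not ensure that surrogate stacking preserves its AUC, except for a quadratic loss with balanced classes. Among monotone convex losses, the best possible worst-case risk has order $r^{2/3}\max(r,p)^{-1/3}$, and the logistic loss attains it.

The difficulty comes from stacking on the probability scale. When $0<\eta<1$ and $C\ge1$, stacking log-odds places the known minimizer of the pairwise logistic risk inside the class, which restores the optimal AUC in the well-specified case.

These are worst-case results with unoptimized constants, and they do not predict the loss on a typical dataset. We have not determined the sharp logistic rate for caps below $\ln(1/r)$, or the best rate among nonmonotone losses with imbalanced classes.

## References

Anonymous. Ensemble learning for AUC maximization via surrogate loss. Manuscript.

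S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

W. Gao, R. Jin, S. Zhu and Z.-H. Zhou. One-pass AUC optimization. *ICML*, 2013.

W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. *IJCAI*, 2015.

X. Guo, Y. Li and Y. Mu. Robust aggregation of calibrated forecasts. arXiv:2606.31020, 2026.

E. LeDell, M. van der Laan and M. Petersen. AUC-maximizing ensembles through metalearning. *International Journal of Biostatistics*, 12, 2016.

P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

A. Mao, M. Mohri and Y. Zhong. H-consistency bounds for pairwise misranking loss surrogates. *ICML*, 2023.

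P.-A. Mattei and D. Garreau. Are ensembles getting better all the time? *JMLR*, 26, 2025.

A. Menon and R. Williamson. Bipartite ranking: a risk-theoretic perspective. *JMLR*, 17, 2016.

R. Theisen, H. Kim, Y. Yang, L. Hodgkinson and M. Mahoney. When are ensembles really effective? *NeurIPS*, 2023.

K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *JASA*, 112, 2017.

M. van der Laan, E. Polley and A. Hubbard. Super learner. *Statistical Applications in Genetics and Molecular Biology*, 6, 2007.

# A Appendix

Write $\psi=-\phi'$. Under Assumption 1, $\psi$ is continuous and nonincreasing, with $\psi(0)>0$. Since $\phi(z)\ge\phi(0)>0$ for $z\le0$, every $\boldsymbol w\in\mathcal W$ satisfies

$$R(f_{\boldsymbol w^*})\le R_\phi(f_{\boldsymbol w^*})/\phi(0)\le R_\phi(f_{\boldsymbol w})/\phi(0).\tag{A.1}$$

## A.1 Lemmas

**Lemma 1.** *Let $P$ be calibrated and let $P'$ be an independent copy. Put $\rho=2pqR(P)$ and $G(t)=\Pr(P>t)-p$. Then*

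$$\rho=\mathbb E[(P\wedge P')(1-P\vee P')]=\int_0^1G^2\le\big(\mathbb E[\sqrt P\,\mathbb I\{P<1\}]\big)^2.$$

*Moreover, if $F\in C^1[0,1]$ and $F(0)=0$, then $\mathbb EF(P)\le pF(1)+\sqrt\rho\,\|F'\|_2$.*

**Proof.** If $P$ has law $\mu$, then $P^+$ and $P^-$ have laws $u\,\mu(du)/p$ and $(1-u)\mu(du)/q$. Symmetrizing the definition of $R$ gives the first equality. The expectation equals $\mathbb E[P\wedge P']-p^2=\int_0^1\Pr(P>t)^2dt-p^2$, which gives the second. The inequality follows from $u\wedge v\le\sqrt{uv}$. Finally, $\mathbb EF(P)=\int_0^1F'(t)(p+G(t))\,dt$, and Cauchy–Schwarz applies. ∎

**Lemma 2.** *Let $\phi$ be the logistic loss, and let $P$ be calibrated with $R(P)\le r$. For every $w>0$,*

$$R_\phi(wP)\le w\min(r,p)+e^{-w}+10r+3\sqrt{r/(pw)}.$$

**Proof.** We use $\phi(z)\le(-z)_++e^{-|z|}$. For the first part, $\mathbb E(P^--P^+)_+$ is at most $R(P)$. It is also at most $\mathbb EP^-=\mathbb E[P(1-P)]/q\le p$.

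For the second part, the identity $u(1-v)=(u\wedge v)(1-u\vee v)+(u-v)_+$ gives

$$pq\,\mathbb Ee^{-w|P^+-P^-|}\le\rho+\mathbb E\big[(P-P')_+e^{-w(P-P')}\big]=\rho+\int_0^1U(t)V(t)\,dt,$$

where $U(t)=\mathbb E[e^{-w(P-t)}\mathbb I\{P>t\}]$ and $V(t)=\mathbb E[e^{-w(t-P)}\mathbb I\{P\le t\}]$. Integration by parts yields

$$U(t)=pe^{-w(1-t)}+\Big[G(t)-\int_t^1we^{-w(s-t)}G(s)\,ds\Big],$$

$$V(t)=qe^{-wt}-\Big[G(t)-\int_0^twe^{-w(t-s)}G(s)\,ds\Big].$$

By Young's convolution inequality and Lemma 1, each bracket has $L^2[0,1]$ norm at most $2\sqrt\rho$. The leading terms have norms at most $p/\sqrt{2w}$ and $q/\sqrt{2w}$, and their product is $pqe^{-w}$. Hence

$$\int_0^1UV\le pqe^{-w}+\sqrt{2\rho/w}+4\rho.$$

Divide by $pq$, and use $\rho\le2pqr$ and $q\ge1/2$. ∎

Our lower bounds use a second base model of the form

$$P_2=\kappa(\eta+d)+\text{constant},\qquad\kappa>1/2,\tag{A.2}$$

where $d$ is a bounded function. Up to an additive constant, the stack is then

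$$f=s\eta+\tau d,\qquad\tau=\kappa w_2,\qquad s=w_1+\tau.$$

The derivative of $R_\phi$ at $f$ in the direction $d$ is

$$D=-\mathbb E\big[\psi(f^+-f^-)(d^+-d^-)\big].$$

**Lemma 3.** *Suppose $\eta$ is not constant. Every minimizer has $s>0$. If $D<0$ at a minimizer, then $w_1=0$ or $w_2=C$, and in either case $s<3\tau$.*

**Proof.** At $\boldsymbol w=0$, the derivative in $w_1$ is $-\psi(0)\operatorname{Var}(\eta)/(pq)<0$. Hence $s>0$.

If $w_1>0$ and $w_2<C$, we can increase $\tau$ while keeping $s$ fixed. When $D<0$, this contradicts minimality. If $w_1=0$, then $s=\tau$. If $w_2=C$, then $w_1\le\tau/\kappa<2\tau$. ∎

**Lemma 4.** *Let $\phi$ be the logistic or exponential loss. Suppose $\Pr(\eta=0)\ge q/2$ and $\Pr(\eta=a)=\alpha$, where $0<a\le1/4$. Split $\{\eta=0\}$ into sets $Z_0,Z_1$ with masses in the ratio $9:1$. Put $d=-a$ on $Z_0$, $d=3a$ on $Z_1$ and $d=0$ elsewhere, and let $P_2=(\eta+d+a)/(1+a)$. Then every minimizer with $4a\tau\le1$ has AUC risk at least $a\alpha/(20p)$.*

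**Proof.** The model $P_2$ takes values in $[0,1]$ and has the form (A.2). Both losses satisfy $0<\psi(z-\delta)\le e^\delta\psi(z)$ for $\delta\ge0$. Since $d^+=0$ and $e^{4a\tau}<3$,

$$D=\frac{3a\Pr(\eta=0)}{10q}\,\mathbb E\big[\psi(f^+-3a\tau)-3\psi(f^++a\tau)\big]<0.$$

Lemma 3 gives $3a\tau>as$, so $Z_1$ is ranked strictly above $\{\eta=a\}$. The set $Z_1$ contains at least $1/20$ of the negative class. The set $\{\eta=a\}$ contains a fraction $a\alpha/p$ of the positive class. ∎

## A.2 Proof of Theorem 1

For $u,v\in[0,1]$, define the antisymmetric kernel

$$K_w(u,v)=u(1-v)\psi(w(u-v))-v(1-u)\psi(w(v-u)).$$

Let $\mu$ be the law of $\eta$, and put $J_{w,\mu}(u)=\int K_w(u,v)\,\mu(dv)$. For any bounded score $g$,

$$\frac{d}{dt}R_\phi(w\eta+tg)\Big|_{t=0}=-\frac1{pq}\,\mathbb E[g\,J_{w,\mu}(\eta)].\tag{A.3}$$

The implication (b) ⇒ (a) is immediate.

**Proof that (c) implies (b).** Multiply $\phi$ by a positive constant so that $\psi(z)=b-2z$ on $[-b,b]$. For $0\le w\le b$, expansion gives

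$$K_w(u,v)=(u-v)\big[b-w+4w(u-\tfrac12)(v-\tfrac12)\big].\tag{A.4}$$

Hence $J_{w,\mu}(u)=(u-\frac12)(b-w-4w\operatorname{Var}\eta)$. This vanishes identically at $w_0=b/(1+4\operatorname{Var}\eta)\in(0,C]$. By (A.3) and convexity, $w_0\eta$ minimizes $R_\phi$ over all bounded scores.

The margins $w_0(\eta^+-\eta^-)$ lie in $(-b,b)$. A tangent line to $\phi$ at such a point touches its graph only at that point. Every minimizer $f$ therefore satisfies $(f-w_0\eta)^+=(f-w_0\eta)^-$ almost surely. The two sides are independent, so they equal the same constant.

**Proof that (a) implies (c).** Call $\mu$ *admissible* if it has mean $p$ and support $[0,1]$.

*Step 1: for each admissible $\mu$, some $w\in[0,C]$ satisfies $J_{w,\mu}\equiv0$.*

Take the feature to be $\eta\sim\mu$. Let $w$ minimize $R_\phi(w\eta)$ on $[0,C]$, and suppose $J_{w,\mu}\not\equiv0$. This function is continuous, and its $\mu$-integral is zero by antisymmetry. Thus $P_2=\mathbb I\{J_{w,\mu}(\eta)>0\}$ is a strict descent direction in (A.3). No minimizer over $[0,C]^2$ then has $w_2=0$. By compactness, all minimizers have $w_2>2\gamma$ for some $\gamma>0$.

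Scale the distribution by $1-2\varepsilon$ and add two new points, each of mass $\varepsilon$. At the first, set $(\eta,P_2)=(p-\varepsilon,1)$. At the second, set $(\eta,P_2)=(p+\varepsilon,0)$. The class proportion is unchanged, and $R_\phi$ changes by $O(\varepsilon)$ uniformly on $[0,C]^2$.

For small $\varepsilon$, all minimizers therefore have $w_2>\gamma>2C\varepsilon$. They rank the two new points in the wrong order. By (1), this contradicts (a).

*Step 2: one scalar equation determines $w$.*

Put $H_w(v)=K_w(1,v)=(1-v)\psi(w(1-v))$. The weight from Step 1 solves

$$\int H_w\,d\mu=0.\tag{A.5}$$

For admissible $\mu$, this equation has at most one root $w\ge0$. Indeed, $H_w$ is nonincreasing in $w$, so two roots $w<w'$ would force $\psi(wt)=\psi(w't)$ for all $t\in[0,1]$. Iterating gives $\psi\equiv\psi(0)>0$ on $[0,w']$, which contradicts (A.5).

Consequently, for admissible $\mu$, equation (A.5) implies $w\le C$ and $J_{w,\mu}\equiv0$. Let $I$ be the set of all $w$ that solve (A.5) for some admissible $\mu$.

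*Step 3: for every $w$ in the closure of $I$,*

$$qK_w(u,v)=(u-p)H_w(v)-(v-p)H_w(u).\tag{A.6}$$

Take $w\in I$ with a corresponding $\mu$, and fix $u$. Project $K_w(u,\cdot)$ orthogonally in $L^2(\mu)$ onto the span of $v-p$ and $H_w(v)$. Let $\xi$ be the residual, which is continuous.

For small $\varepsilon$, the probability measure proportional to $(1+\varepsilon\xi)\mu$ is admissible and satisfies (A.5) with the same $w$. Step 2 gives $0=\int K_w(u,\cdot)\,\xi\,d\mu=\int\xi^2d\mu$. Hence

$$K_w(u,v)=A(u)(v-p)+B(u)H_w(v)$$

for some functions $A$ and $B$. Setting $v=1$ gives $A(u)=-H_w(u)/q$.

The difference between the two sides of (A.6) is therefore $(qB(u)-u+p)H_w(v)$. This kernel is antisymmetric and has rank at most one, so it is zero. Continuity in $w$ extends (A.6) to the closure of $I$.

*Step 4: the classes are balanced.*

Choose admissible $\mu_n$ converging weakly to the point mass at $p$. Along a subsequence, their roots converge to some $b\in[0,C]$. Uniform continuity of the kernel gives $K_b(u,p)=0$ for all $u$, that is,

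$$uq\,\psi(b(u-p))=p(1-u)\,\psi(b(p-u)).\tag{A.7}$$

Taking $u=0$ gives $\psi(bp)=0$, so $b>0$. Taking $u=2p$ then gives $p(1-2p)\psi(-bp)=0$. Since $\psi(-bp)>0$, we obtain $p=1/2$.

Equation (A.7) now says that $\chi(z)=\psi(z)/(b-2z)$ is even on $(-b/2,b/2)$. It is positive for $z\le0$, and hence on the whole interval.

*Step 5: the loss is quadratic.*

Setting $u=0$ in (A.6) gives

$$v\psi(wv)=(1-v)\psi(w(1-v))+(2v-1)\psi(w).\tag{A.8}$$

Take $w=b$ and $v=3/4$. Since $\psi(3b/4)\le0<\psi(b/4)$, we get $\psi(b)<0$.

For every $w<b$ close enough to $b$, we thus have $\psi(w)<0<\psi(w/2)$. The integral in (A.5) is then positive for the point mass at $1/2$ and negative for the uniform law on $\{0,1\}$. A suitable mixture of these two laws with a small amount of Lebesgue measure is admissible and satisfies (A.5). So all such $w$ belong to $I$.

For these $w$, put $v=1/2$ and $z=w(u-1/2)$ in (A.6). Since $\chi$ is even, the equation reduces to

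$$(b-w)\chi(z)=\psi(w/2),\qquad0<|z|\le w/2.$$

Thus $\chi$ is constant on each of these intervals. Letting $w\uparrow b$, we find $\psi(z)=\chi(0)(b-2z)$ on $[-b/2,b/2]$.

It remains to extend this formula to $[-b,b]$. Fix such a $w$. For $v\in[1/2,1]$, the right side of (A.8) is now a polynomial in $v$. It agrees with $\chi(0)v(b-2wv)$ for $v\in[1/2,b/(2w)]$, and therefore for all $v\in[1/2,1]$. The formula for $\psi$ thus holds on $[0,w]$.

For $0<v<u<1$, equation (A.6) determines $\psi(w(v-u))$ from the values of $\psi$ on $[0,w]$. The affine function $\chi(0)(b-2z)$ also satisfies (A.6), as expansion using (A.4) shows. Hence the formula holds on $(-w,0)$ too. Letting $w\uparrow b$ proves (c). ∎

## A.3 Proof of Theorem 2

**Construction.** Choose rational numbers

$$h\in\Big[\frac p{20\bar p},\frac p{10\bar p}\Big],\qquad t\in\Big[\frac{(r\bar p)^{1/6}}9,\frac{(r\bar p)^{1/6}}8\Big].$$

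Then $h,t\le1/10$. Put $a=ht^2$, $\alpha=10t^2$ and $\beta=10t^3$. We name the five points by their values of $\eta$.

| $\eta$ | $0$ | $a$ | $h$ | $5h$ | $1$ |
|---|---|---|---|---|---|
| Mass | $\pi_0$ | $\alpha$ | $\beta$ | $\beta$ | $\pi_1$ |
| $d$ | $3a$ | $0$ | $h$ | $0$ | $h$ |

The class proportion is $p$ if we set

$$\pi_1=p-a\alpha-6h\beta,\qquad\pi_0=q-(1-a)\alpha-(2-6h)\beta.$$

Since $t^3\le\bar p/512$, we have $\pi_1\ge p-61ht^3>0$. Also $\pi_0\ge q-0.12\ge3q/4>1/3$.

Because $\sqrt a\,\alpha=\sqrt h\,\beta$, Lemma 1 gives

$$2pqR(\eta)\le(2+\sqrt5)^2h\beta^2\le1800ht^6\le pr.$$

Hence $R(\eta)\le r$. Set $P_2=(\eta+d)/(1+h)$. This model takes values in $[0,1]$ and has the form (A.2).

**Moving weight to $P_2$ always lowers the surrogate risk.** For a positive instance at $i$ and a negative instance at $j$, define the coefficient

$$\omega_{ij}=\Pr(\eta=i,y=1)\Pr(\eta=j,y=0)\,|d(i)-d(j)|$$

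and the margin $f(i)-f(j)$. Call the pair *harmful* if $d(i)<d(j)$ and *helpful* if $d(i)>d(j)$. Then

$$pq\,D=\sum_{\text{harmful}}\omega_{ij}\,\psi(f(i)-f(j))-\sum_{\text{helpful}}\omega_{ij}\,\psi(f(i)-f(j)).$$

Exactly four harmful pairs have nonzero coefficient. The table lists them together with two helpful pairs. The margin bounds hold whenever $0\le\tau\le s$.

| Pair $(i,j)$ | Type | Coefficient | Margin |
|---|---|---|---|
| $(a,0)$ | harmful | $\le3a^2\alpha=30h^2t^6$ | $\ge-2hs$ |
| $(a,h)$ | harmful | $\le a\alpha\beta h\le10h^2t^6$ | $\ge-2hs$ |
| $(h,5h)$ | helpful | $(1-5h)h^2\beta^2\ge50h^2t^6$ | $\le-3hs$ |
| $(5h,0)$ | harmful | $15ah\beta\pi_0\le0.15\,h^2\beta\pi_0$ | $\ge3hs$ |
| $(5h,h)$ | harmful | $\le5h^2\beta^2\le0.15\,h^2\beta\pi_0$ | $\ge3hs$ |
| $(h,0)$ | helpful | $(h-3a)h\beta\pi_0\ge0.97\,h^2\beta\pi_0$ | $\le2hs$ |

Under Assumptions 1 and 2, $\psi$ is nonnegative and nonincreasing. The third row therefore outweighs the first two, and the sixth row is at least the sum of the fourth and fifth. The remaining helpful pairs can only lower $D$. Hence

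$$pq\,D\le-10h^2t^6\,\psi(-3hs)<0\tag{A.9}$$

at every weight vector, for every such loss.

**Parts (i) and (ii).** By Lemma 3, every minimizer has $w_1=0$ or $w_2=C$, and satisfies $f(0)=3a\tau>as=f(a)$. Thus

$$R(f)\ge\frac{a\alpha}p\cdot\frac{\pi_0}q\ge\frac{10ht^4}p\cdot\frac34\ge\frac3{8\cdot9^4}\,T.$$

The pair $(h,5h)$ has margin at most $-3hs$, and $\phi(-3hs)\to\infty$ as $s\to\infty$. A minimizer has $R_\phi(f)\le\phi(0)$, so $s$ is bounded independently of $C$. For large $C$, we have $w_2\le(1+h)s<C$, and hence $w_1=0$.

**Calibrated base models.** The computation (A.9) with $\psi\equiv1$ shows that $\operatorname{Cov}(y,d)=pq\,\mathbb E[d^+-d^-]>0$. Consequently,

$$c_1=\frac{\operatorname{Cov}(y,P_2)}{\mathbb EP_2\,(1-\mathbb EP_2)}>0.$$

The five values of $P_2$ are rational. Choose an integer $N\ge1/c_1$ for which $NP_2$ is integer-valued. Append to the features a uniformly random subset $S\subseteq\{1,\dots,N\}$ of size $NP_2(\boldsymbol x)$, independent of $y$ given $\boldsymbol x$. This leaves $\eta$ unchanged.

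Replace $P_2$ by the $N$ calibrated models

$$Q_j=\mathbb E\big[y\mid\mathbb I\{j\in S\}\big]=c_0+c_1\mathbb I\{j\in S\},$$

where $c_0$ does not depend on $j$. Their sum is $Nc_0+Nc_1P_2$.

The surrogate risk is convex and invariant under permutations of the weights of the $Q_j$. Averaging these weights therefore turns any minimizer into a minimizer with equal weights on the $Q_j$. The preceding argument applies to the averaged minimizer, with $\kappa=Nc_1/(1+h)>1/2$. If $\phi$ is strictly convex, all minimizers have almost surely the same margins, and hence the same AUC risk. ∎

## A.4 Proof of Theorem 3

**Upper bound.** Put $w_0=T/\min(r,p)$ and $w=\min(C,w_0)$. Since $\bar p\min(r,p)=rp$ and $T^3=r^2/\bar p$, we have $\sqrt{r/(pw_0)}=T$. Therefore

$$w\min(r,p)\le T,\qquad\sqrt{r/(pw)}=\Lambda.$$

Also $e^{-C}\le r\le T$ and $e^{-w_0}\le w_0^{-2}\le r^2/T^2\le T$. Lemma 2 gives $R_\phi(w\eta)\le12T+3\Lambda\le15\Lambda$. By (A.1),

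$$R(f_{\boldsymbol w^*})\le15\Lambda/\ln2\le22\Lambda.$$

**Lower bound.** If $\Lambda=T$, apply Theorem 2. Otherwise $\Lambda=\sqrt{r/(pC)}\ge r$. Let $\eta$ take the values $0,a,1$, with mean $p$ and

$$a=\frac1{4C},\qquad\alpha=\Pr(\eta=a)=\min\Big\{\sqrt{\frac{pr}a},\ \frac p{2a},\ \frac14\Big\}.$$

The masses at $1$ and $0$ are $p-a\alpha\ge p/2$ and $q-(1-a)\alpha\ge q/2$. Lemma 1 gives $2pqR(\eta)\le a\alpha^2\le pr$, so $R(\eta)\le r$.

Apply Lemma 4. Its condition $4a\tau\le1$ holds because $\tau\le C$. Every minimizer therefore has AUC risk at least

$$\frac1{20}\min\Big\{\frac\Lambda2,\ \frac12,\ \frac{\Lambda^2}{16r}\Big\}\ge\frac{\min\{1,\Lambda\}}{320}.\qquad∎$$

## A.5 Proof of Theorem 4

**Exponential loss, upper bound.** The surrogate risk factors as

$$R_\phi(w\eta)=\frac{e^w}{pq}\,\mathbb E[\eta e^{-w\eta}]\;\mathbb E[(1-\eta)e^{-w(1-\eta)}].$$

The function $F(u)=ue^{-wu}$ satisfies $\|F'\|_2^2\le1/(4w)$. Apply Lemma 1 to $\eta$, and to $1-\eta$ with the labels exchanged. This gives

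$$R_\phi(w\eta)\le e^{-w}+\sqrt{\frac r{2pqw}}+\frac{re^w}{2w}.$$

Let $\ell=\ln(1/r)\ge1$, and take $w=\frac12\ln(\ell/r)\in[\ell/2,\ell]$. Each term is $O(\sqrt{r/\ell})$, and (A.1) completes the bound.

**Exponential loss, lower bound.** Put $a=1/(12\ln(81/r))$. Give $\eta=a$ mass $\alpha=\frac13\sqrt{pr/a}$, and give each of $\eta=1/3$ and $\eta=2/3$ mass $\beta=\frac13\sqrt{pr}$. Place the remaining mass at $0$ and $1$ so that the mean is $p$. For small $r$, this is possible with $\Pr(\eta=0)\ge q/2$. Lemma 1 gives $2pqR(\eta)\le(\sqrt a\,\alpha+2\beta)^2=pr$.

Use the competitor from Lemma 4. At any minimizer, the positives at $1/3$ and the negatives at $2/3$ show that

$$1\ge R_\phi(f)\ge\frac{(\beta/3)^2}{pq}\,e^{s/3}\ge\frac r{81}\,e^{s/3}.$$

Thus $4a\tau\le4as\le1$. Lemma 4 gives $R(f)\ge\frac1{60}\sqrt{ra/p}$, which has the required order.

**Square loss, upper bound.** Lemma 1 with $F(u)=u(1-u)$ gives

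$$R_\phi(\eta)\le2\,\mathbb E(1-\eta^+)+2\,\mathbb E\eta^-=\frac{2\,\mathbb E[\eta(1-\eta)]}{pq}\le2\sqrt{\frac{2r}{3pq}}.$$

Now apply (A.1).

**Square loss, lower bound.** Let $\eta$ take the values $0,1/2,1$, with mean $p$. Give $B=\{\eta=1/2\}$ mass $\beta=\sqrt{8pqr}$, so that $R(\eta)=r$.

Put $\gamma=(q-\frac12)/2\in(0,\frac14)$. Set $d=-1$ on a subset $B_1$ containing a fraction $\gamma^2/2$ of $B$. Set $d=\gamma$ on the rest of $B$, and $d=0$ elsewhere. Then $P_2=\frac23(\eta+d+\frac12)$ takes values in $[0,1]$ and has the form (A.2).

At any minimizer, $R_\phi(f)\le R_\phi(\eta)=O(\beta)$. The positives at $1$ and the negatives at $0$ contribute $(1-O(\beta))(1-s)^2$, so $s=1+o(1)$. Since $0\le\tau\le s$, it follows that $\mathbb Ef^+=1+o(1)$ and $\mathbb Ef^-=o(1)$. Therefore

$$\begin{aligned}D&=\beta\,\mathbb E\Big[d\Big(\frac{f-\mathbb Ef^--1}p+\frac{f-\mathbb Ef^++1}q\Big)\,\Big|\,B\Big]\\&=\frac\beta{pq}\Big(\mathbb E[\tau d^2-2\gamma d\mid B]+o(1)\Big)\\&\le\frac\beta{pq}\Big(\gamma^2\big(-\tfrac12+\gamma+\tfrac12\gamma^2\big)+o(1)\Big).\end{aligned}$$

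The last expression is negative for small $r$. Also $w_2=3\tau/2<2\le C$ for small $r$, so Lemma 3 gives $w_1=0$.

The score on $B_1$ is then $-s/2$, strictly below the score on $\{\eta=0\}$. Hence

$$R(f)\ge(1-o(1))\,\frac{\gamma^2\beta}{4p},$$

which is of order $\sqrt r$. ∎
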